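\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Path preferences under a time-varying throughput:\\
the networks that forget and the networks that admit chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study the noisy best response (logit) dynamics of path preferences when the throughput varies in time, without falling faster than the update rate, and link costs are nondecreasing in the current flows. We determine the networks with one origin and one destination on which the initial preferences are forgotten for all such data. They are the acyclic series compositions of blocks in which each link lies on one, all but one, or all of the paths. On every other network, suitable smooth increasing costs and a periodic throughput make the period map approximate, on a small box, any prescribed continuous scalar map. In particular, the dynamics can be chaotic. If such a network is acyclic, chaos also occurs in a mean field game with velocity controls, increasing congestion and no deadline. Finally, when several origin--destination pairs are allowed, power costs of exponent $k>0$ guarantee forgetting on all networks if and only if $k\le1$.
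\end{abstract}

\section{INTRODUCTION}

The number of people entering a city changes by the hour and repeats by the day. An authority that plans for them would like a periodic demand to produce a single periodic pattern of traffic. For a constant demand the analogous statement is classical. With nondecreasing link costs, the noisy best response dynamics converges to a unique equilibrium on every network \cite[Ch.~7]{Sandholm}. It does so approximately when coupled with a much faster physical dynamics \cite{Como}, \cite{ComoMagg}.

Bagagiolo, Maggistro and Pesenti \cite{BMP} extended this dynamics to a time-varying throughput and coupled it with a mean field (MF) game \cite{LL} in which the agents control their speed. They addressed the existence of an equilibrium on a network with three paths. They also posed a bi-level problem for an authority that selects the congestion functions, and made its solvability conditional on uniqueness. (A different preference dynamics, not treated here, appears in \cite{BMP2}.) We ask when, under the preference dynamics of \cite{BMP}, the throughput determines the long-run flow.

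Our main result answers this question for every directed network with one origin and one destination, cycles included, in the regime where costs depend on the current flows (Theorems \ref{th:forget} and \ref{th:main}). On an explicit class of networks, called chains, the initial preferences are always forgotten. On any other network there are smooth increasing costs and a periodic throughput for which the period map approximates any given scalar map on a small box. A suitable choice gives a horseshoe, and hence subharmonics of all orders. The network of \cite{BMP} is a chain. It stops being one if a direct link from origin to destination is added, or if its middle link becomes two-way.

We then carry the horseshoe, on acyclic networks, to an MF game without deadline. We also show that affine congestion functions exclude it on every network in the slow regime. In contrast, with several origin--destination pairs it occurs for power costs of any exponent $k>1$, including the standard quartic road costs.

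The positive results rest on known ideas. Contraction implies entrainment to periodic inputs \cite{LS}, \cite{Russo}. The $\ell_1$ contraction of the logit dynamics on series compositions of parallel routes is due to Cianfanelli and Como \cite{CC19}, \cite{CC}. Chains are the acyclic counterpart of the networks that Milchtaich \cite{Milch} singled out in a static uniqueness problem for heterogeneous users. The new part of the classification is the converse. Chaos in routing games is known for discrete-time learning with large effective steps \cite{Chotibut}, and bifurcations are known for heterogeneous populations \cite{CCT}. Here time is continuous, all agents have the same costs, and the system is globally stable for each frozen value of the throughput.

Section \ref{sec:2} presents the model and treats chains. Section \ref{sec:3} treats all other networks. Section \ref{sec:4} deals with the MF game, and Section \ref{sec:5} with cost classes and the bi-level problem. Section \ref{sec:6} concludes.

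\section{MODEL DESCRIPTION}\label{sec:2}

\subsection{Network characteristics}

Let $\mc G=(\mc V,\mc E)$ be a finite directed multi-graph with origin $o$ and destination $d\ne o$. Paths never repeat a node and, unless other ends are named, go from $o$ to $d$. Let $\Gamma$ be the set of paths and $A$ the link--path incidence matrix. A prime on a matrix or vector denotes transposition.

\begin{Assumption}\label{ass}
Every link lies on a path.
\end{Assumption}

A \emph{subnetwork} is a union of paths. If $\mc G$ is acyclic, the nodes common to all paths, called \emph{cut nodes}, divide it into \emph{blocks} connected in series. The set $\Gamma$ is then the product of the path sets of the blocks.

\begin{Definition}
A block is \emph{nearly parallel} if each of its links lies on exactly one, on all but one, or on all of its paths. A \emph{chain} is an acyclic network whose blocks are all nearly parallel.
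\end{Definition}

The first name is borrowed from \cite{Milch}. Every acyclic network with at most three paths is a chain.

\subsection{Agents' dynamics and costs}

In \cite{BMP}, an agent moving at speed $u$ on a link of length $\ell_e$ and mass $\rho_e$ pays $u^2/2+\varphi_e(\rho_e)$ per unit time, and preferences change slowly compared with the motion. In a steady state without deadline, the optimal speed, the flow and the crossing cost are
\begin{equation}\label{eq:steady}
u=\sqrt{2\varphi_e(\rho_e)},\qquad y_e=\rho_eu/\ell_e,\qquad c_e=\ell_eu .
\end{equation}
If $\varphi_e$ is positive, continuous and nondecreasing, then $c_e$ is a nondecreasing function of $y_e$. We take the functions $c_e$ as data, and return to the agents' motion in Section \ref{sec:4}.

Fix an update rate $\eta>0$ and a noise parameter $\beta>0$. Given the throughput $\lambda(t)$, the path preferences belong to $\mc S_{\lambda(t)}=\{z\in\RR_+^\Gamma:\sum_pz_p=\lambda(t)\}$ and obey
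\begin{equation}\label{eq:z}
\dot z=a(t)\,F\big(A'c(Az)\big)-\eta z,\qquad a=\eta\lambda+\dot\lambda,
\end{equation}
where $F_p(J)=\ee^{-\beta J_p}/\sum_q\ee^{-\beta J_q}$. For $\eta=1$ this is the preference equation of \cite{BMP}. There $\dot\lambda$ is also multiplied by $\eta$; we omit that factor so that the simplex is preserved for every $\eta$. We assume:

(H1) $\lambda\in C^1(\RR)$ is bounded above and away from zero, and $a$ is bounded and nonnegative;

(H2) each $c_e:\RR\to\RR_+$ is nondecreasing and locally Lipschitz.

The sign of $a$ keeps $z$ nonnegative. Negative arguments in (H2) are only a convenience. The link flows $y=Az$ satisfy
\begin{equation}\label{eq:y}
\dot y=a(t)\,m(c(y))-\eta y,\qquad m(\theta)=AF(A'\theta).
\end{equation}
Let $\chi\in\{0,1\}^{\mc E}$ be the incidence vector of a random path with law $F(A'\theta)$. Then $m(\theta)=\EE_\theta\chi$, and the Jacobian of $m$ is $-\beta\Sigma(\theta)$, where $\Sigma(\theta)$ is the covariance matrix of $\chi$.

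Conversely, let $y$ be a bounded solution of \eqref{eq:y} on $\RR$. Then
\begin{equation}\label{eq:lift}
z(t)=\int_{-\infty}^t\ee^{-\eta(t-s)}a(s)F\big(A'c(y(s))\big)\,ds
\end{equation}
lies in $\mc S_{\lambda(t)}$, satisfies $Az=y$, and solves \eqref{eq:z}.

\subsection{Forgetting}

We say that \eqref{eq:z} \emph{forgets} if $z(t)-\tilde z(t)\to0$ for any two solutions starting in $\mc S_{\lambda(0)}$. If $\lambda$ is $T$-periodic, Brouwer's theorem gives a $T$-periodic solution. Forgetting then means that this solution attracts all others.

\begin{Theorem}\label{th:forget}
If $\mc G$ is a chain and (H1)--(H2) hold, then \eqref{eq:z} forgets. Moreover, the link flows of any two solutions satisfy $|y_e(t)-\tilde y_e(t)|\le\lambda(0)\ee^{-\eta t}$.
\end{Theorem}

\begin{proof}
The logit law is a product over the blocks. Hence the marginal of $z$ on a block solves \eqref{eq:z} for that block, and we first consider a single block.

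A link used only by $p$ adds $c_e(z_p)$ to the cost of $p$. A link avoided only by $p$ has the same effect on $F$ as adding $-c_e(\lambda-z_p)$ to the cost of $p$. A link used by all paths has no effect. So the cost of $p$ may be taken to be a function of $t$ and $z_p$ alone, nondecreasing in $z_p$.

Let $S=\{p:z_p>\tilde z_p\}$. The paths in $S$ cost at least as much under $z$ as under $\tilde z$, and the others at most as much. Thus $\sum_{p\in S}(F_p-\tilde F_p)\le0$, and for a.e.\ $t$
\begin{equation}\label{eq:l1}
\frac{d}{dt}\sum_p(z_p-\tilde z_p)_+\le-\eta\sum_p(z_p-\tilde z_p)_+ .
\end{equation}
This sum bounds every $|y_e-\tilde y_e|$ in the block and is initially at most $\lambda(0)$. Inserting these bounds in \eqref{eq:z} for the whole network gives $|z-\tilde z|=O((1+t)\ee^{-\eta t})$.
\end{proof}

\section{EXISTENCE OF CHAOTIC PREFERENCES}\label{sec:3}

Let $\lambda$ be $T$-periodic. The \emph{period map} $P:y(0)\mapsto y(T)$ of \eqref{eq:y} acts on the affine hull of $A\mc S_{\lambda(0)}$, whose dimension we denote by $n$.

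\begin{Definition}\label{def:real}
The map $P$ \emph{realizes} $f\in C([-1,1])$ within $\delta$ if there are affine coordinates $(x,w)\in\RR\times\RR^{n-1}$ in which $P=(X,W)$ satisfies
\begin{equation}\label{eq:real}
|X(x,w)-f(x)|<\delta,\qquad |W(x,w)|_\infty<1
\end{equation}
on the box $[-1,1]^n$.
\end{Definition}

This property survives uniformly small perturbations of $P$ on the box.

\begin{Definition}\label{def:chaos}
The dynamics is \emph{chaotic} if there are disjoint closed sets $Y_{+1},Y_{-1}$ with the following property. For each $s\in\{\pm1\}^\ZZ$ there is a solution $z(t)\in\mc S_{\lambda(t)}$ on $\RR$ with $Az(jT)\in Y_{s_j}$ for all $j$, and it can be taken $NT$-periodic if $s$ is $N$-periodic.
\end{Definition}

Put $f_L(x)=L(|x|-1/2)$. The next lemma is a standard covering argument, see \cite{ZG}. We give a proof that will be reused in Section \ref{sec:4}. It relies on Glicksberg's theorem \cite{Glick}: a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a Hausdorff locally convex space to itself, has a fixed point.

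\begin{Lemma}\label{lem:shadow}
If $|L|\ge4$ and $P$ realizes $f_L$ within $2/5$, the dynamics is chaotic.
\end{Lemma}

\begin{proof}
Let $Y_{\pm1}$ be the part of the box where $\pm x\in[1/5,4/5]$. On $\prod_jY_{s_j}$, with $(X_j,W_j)=P(x_j,w_j)$, consider the continuous map
\begin{equation}\label{eq:shadow}
\hat x_j=x_j+s_j(x_{j+1}-X_j)/L,\qquad \hat w_j=W_{j-1}.
\end{equation}
The number $s_j\hat x_j-1/2=(x_{j+1}-X_j+f_L(x_j))/L$ has modulus at most $3/10$. So the product is mapped into itself. A fixed point is an orbit of $P$, and \eqref{eq:lift} provides $z$. If $s$ is periodic, restrict \eqref{eq:shadow} to sequences with the same period.
\end{proof}

By rescaling time and costs, we assume $\eta=\beta=1$ in the proofs of this section. We temporarily allow any periodic, piecewise continuous rate $a\ge0$, with $\lambda$ the periodic solution of $\dot\lambda=a-\lambda$.

The construction has four steps. Its idea is that a steep cost on one link projects small flow perturbations along a direction set by the current logit law. While the throughput falls, this law can be changed at will, and a suitable sequence of projections amplifies. While the throughput recovers, the perturbation is kept in a direction that the rising costs do not affect.

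\medskip
\noindent\emph{Step 1: Three unavoidable subnetworks.}

A \emph{core} is a subnetwork with some numbered links, whose paths meet these links in the following sets, with exactly one path for each set.
\begin{center}
\begin{tabular}{cll}
type & paths & $B$\\ \hline
I & $01,\ 02,\ 3,\ 4$ & $\{0,3,4\}$\\
II & $0,\ 31,\ 32,\ 41,\ 42$ & $\{0,3,4\}$\\
III & $125,\ 14,\ 32,\ 346$ & $\{1,2,3,4\}$
\end{tabular}
\end{center}
In type II we also require the last four paths to be the concatenations of two initial parts with two final parts. In every type, the flows on the numbered links then determine all link flows. The last column names a set $B$ that all paths meet the same number of times.

\begin{Lemma}\label{lem:core}
A network that is not a chain contains a core.
\end{Lemma}

\begin{proof}
We will work between the two ends of one block and call them $o,d$. A fixed path through the other blocks then completes the core. A \emph{merge} is a node with at least two incoming links, and a \emph{fork} is a node with at least two outgoing links.

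(a) Suppose that $\mc G$ is acyclic and that, in some block, a merge has at least two paths to $d$. Let $v$ be the last such merge in a topological order, and let $3,4$ be links entering it. Follow the links from $v$ to the first fork $w$, possibly $v$ itself, and let $1,2$ be links leaving $w$. By the choice of $v$, no later node of the segment from $v$ to $w$ is a merge.

Join $o$ to the tails of $3,4$ by an out-tree, and the heads of $1,2$ to $d$ by an in-tree. By acyclicity, the trees and the segment are pairwise disjoint. Since $v$ is not a cut node, some path avoids it, and therefore avoids the segment. This path contains a subpath from the first tree to the second with no inner node in either. Add this subpath and call one of its links $0$. The result is a core of type II.

(b) Suppose that $\mc G$ is acyclic and (a) does not apply. On any path of a block, take the first link whose head is a merge or $d$. Its tail has a single path from $o$ and its head a single path to $d$, so this link is private to the path. Some block has a link $0$ that is used by two paths and avoided by two others. Call their private links $1,2$ and $3,4$ respectively. The union of the four paths contains no other path, since it misses the other private links. It is a core of type I.

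(c) Suppose that $\mc G$ has a cycle, and let $\mc H$ be a maximal acyclic subnetwork. We may assume that neither (a) nor (b) applies to $\mc H$. An \emph{ear} is a directed path whose two ends are in $\mc H$ and whose links and inner nodes are not. By maximality, every ear goes backward, that is, it ends at an ancestor in $\mc H$ of its starting node.

Some path $q$ of $\mc G$ is not contained in $\mc H$. It consists of links of $\mc H$ and ears. It can advance past a cut node only by visiting it, so each of its ears joins two inner nodes of one block. Consider a block in which $q$ uses an ear.

An inner merge of this block has a single outgoing link. That link lies on at least two paths and not on all, hence on all but one. Two inner merges would have disjoint or strictly nested sets of paths, which is impossible. So there is at most one inner merge $v$. Symmetrically, there is at most one inner fork $w$, and exactly one path avoids it.

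The first ear of $q$ ends at an unvisited ancestor of its start. Hence $v$ exists, $q$ has already visited it, and the ear ends at a proper ancestor of $v$. To reach $d$, the path $q$ must leave the set of these ancestors without revisiting $v$ or $o$. It can do so only at $w$. It follows that the block consists of internally disjoint segments $ow$, $ov$, $wd$, $vd$ and one or more bridges $wv$.

Thus $q$ follows $ov$ and a proper initial part of $vd$. It then retreats by ears, meeting at most one bridge, and each forward stretch stops short of the nodes already visited. Finally it lands on $ow$, reaches $w$, and follows $wd$. Keep the four segments, that bridge (any bridge if none is met), and $q$. In this subnetwork a path that starts along $ow$ can use no ear. A path that starts along $ov$ and takes the first ear is forced to follow $q$. So the only paths are $owvd$, $owd$, $ovd$ and $q$.

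Let $1,3,5$ be the first links of $ow$, $ov$ and the bridge. Let $2,4$ be the last links of $vd$ and $wd$, and let $6$ be a link of an ear. This is a core of type III.
\end{proof}

In Steps 2--4 the network is a core. Let $\mc L\subset\RR^{\mc E}$ be the three-dimensional space spanned by the differences of its paths. Let $\Theta$ be the set of cost vectors that vanish outside $B$. As $\theta$ ranges over $\Theta$, the logit law is as follows.
\begin{itemize}
\item In types I and II, one link of $B$ is chosen with arbitrary positive probabilities $\pi_0,\pi_3,\pi_4$. When needed, a fair coin chooses between links $1$ and $2$.
\item In type III, $\chi_1$ and $\chi_2$ are independent with arbitrary means $\pi_1,\pi_2\in\,]0,1[$, and $\chi_5=\chi_1\chi_2$.
\end{itemize}
Equip $\mc L$ with the norm
\[
\|\xi\|=\begin{cases}
|\xi_0|+|\xi_3|+|\xi_4|+|\xi_1-\xi_2| & \text{(I, II)},\\
|\xi_1|+|\xi_2|+|\xi_5| & \text{(III)}.
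\end{cases}
\]
If the costs satisfy (H2) and vanish outside $B$, then for any two solutions of \eqref{eq:y} with difference in $\mc L$,
\begin{equation}\label{eq:base}
\ee^{t}\|y(t)-\tilde y(t)\|\quad\text{is nonincreasing.}
\end{equation}
Indeed, in types I and II the links of $B$ behave as three parallel paths, so \eqref{eq:l1} applies to them, and $m_1=m_2$. In type III, $m_i$ is a nonincreasing function of $y_i$ at fixed total flow, for $i=1,2$. The feedback therefore lowers $|y_i-\tilde y_i|$ at rate $a|m_i-\tilde m_i|$. Since $m_5=m_1m_2$, it raises $|y_5-\tilde y_5|$ at most at the sum of these two rates.

\medskip
\noindent\emph{Step 2: An algebra of moves.}

For a numbered link $e$ and $\theta\in\Theta$, let $V_e(\theta)\in\mc L$ be column $e$ of $\Sigma(\theta)$ divided by $\Sigma_{ee}(\theta)$. Equivalently,
\[
V_e(\theta)=\EE_\theta[\chi\mid\chi_e=1]-\EE_\theta[\chi\mid\chi_e=0].
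\]
Its component on $e$ equals $1$. A \emph{move} is the time-one map on $\mc L$ of
\begin{equation}\label{eq:move}
\dot\xi=-\sigma(\xi_e)V_e(\theta),
\end{equation}
where $\sigma$ is smooth, Lipschitz and nondecreasing. Let $\mc M$ be the closure of the finite compositions of moves under locally uniform convergence.

The set $\mc M$ is closed under composition. It contains the time-one map of \eqref{eq:move} with $V_e(\theta)$ replaced by any limit $V$ of such vectors. Taking $\sigma(r)=Kr$ with $K\to\infty$, it also contains the \emph{projection} $\xi\mapsto\xi-\xi_eV$.

\begin{Lemma}\label{lem:moves}
There are a vector $g\in\mc L$ vanishing on $B$ and a linear form $x$ with $x(g)=1$ such that $\xi\mapsto f(x(\xi))g$ belongs to $\mc M$ for every $f\in C(\RR)$.
\end{Lemma}

\begin{proof}
We may assume that $f$ is smooth and Lipschitz.

\emph{Types I and II.} Use the coordinates $\gamma=(\xi_1,\xi_2,\pm\xi_3,\pm\xi_4)$, with plus signs in type I and minus signs in type II. Then $\mc L=\{\gamma:\sum_i\gamma_i=0\}$. Let $b_1,\dots,b_4$ be the unit vectors, $b_0=(b_1+b_2)/2$ and $\gamma_0=\gamma_1+\gamma_2=\pm\xi_0$. The paths have coordinates $b_1,\dots,b_4$ in type I. In type II they have coordinates $0$ and $b_i-b_j$, with $i\le2<j$. Computing $V_i$ shows that
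\[
[ij]:\ \gamma\mapsto\gamma+\gamma_i(b_j-b_i)
\]
is a projection for link $i$ in the following limits.
\begin{center}
\begin{tabular}{lll}
 & type I & type II\\ \hline
$[12],[21]$ & $\pi_0\to1$ & $\pi_0\to0$\\
$[13]$ & $\pi_3\to1$ & $\pi_0\to1,\ \pi_4/\pi_3\to0$\\
$[24]$ & $\pi_4\to1$ & $\pi_0\to1,\ \pi_3/\pi_4\to0$\\
$[30],[40]$ & $\pi_0\to1$ & $\pi_0\to1$\\
$[03]$ & $\pi_3\to1$ & $\pi_3\to1$
\end{tabular}
\end{center}
Put $g=b_1-b_2$, $h=b_3-b_4$ and $x=\gamma_1+\gamma_3$. The map $U=[24]\circ[13]$ sends $\gamma$ to $xh$. Moreover,
\begin{gather*}
h\xrightarrow{[30]}b_0-b_4\xrightarrow{[21]}b_1-b_4
\xrightarrow{[03]}\tfrac12g+h\xrightarrow{U}\tfrac32h,\\
b_1-b_4\xrightarrow{[40]}\tfrac12g .
\end{gather*}
So, for every $N$, a linear map in $\mc M$ sends $g$ to $g/\kappa$, where $\kappa=2(2/3)^N$.

Write $f(2r)=\sigma_2(r)-\sigma_1(r)$ with $\sigma_1,\sigma_2$ as in \eqref{eq:move}. Apply $U$ and $[30]$ to reach $x(b_0-b_4)$, where $\xi_1=\xi_2=x/2$. Next apply \eqref{eq:move} on link $1$ with $\kappa\sigma_1$ and $V=g$, and on link $2$ with $\kappa\sigma_2$ and $V=-g$. After $[40]$, the state is $(\kappa f(x)+O(\kappa^2))g$, locally uniformly in $x$. Amplify by $1/\kappa$ and let $N\to\infty$.

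\emph{Type III.} Use the coordinates $(\xi_1,\xi_2,\xi_5)$, so that $\xi_6=\xi_5-\xi_1-\xi_2$. The paths are $(1,1,1)$, $(1,0,0)$, $(0,1,0)$ and $(0,0,0)$. We have $V_1=(1,0,\pi_2)$ and $V_2=(0,1,\pi_1)$. Any path can be given probability close to $1$. Hence $V_5$ has the limits $(1,1,1)$ and $(1,0,1)$, and $V_6$ has the limit $-(1,1,1)$.

Put $g=(0,0,1)$ and $x=\xi_5$. The projections for links $1,2$ with $\pi_1=\pi_2=0$ compose to the map $U:\xi\mapsto xg$. Other projections, for the links written over the arrows, give
\begin{gather*}
g\xrightarrow{5}(-1,-1,0)\xrightarrow{1}(0,-1,1)\xrightarrow{2}2g,\\
g\xrightarrow{6}(1,1,2)\xrightarrow{5}(-1,1,0).
\end{gather*}
Write $f(r)=-\sigma_1(-r)-\sigma_2(r)$ and put $\kappa=2^{-N}$. Use $U$ and the second line to reach $(-x,x,0)$. Apply \eqref{eq:move} on links $1,2$ with $\kappa\sigma_1,\kappa\sigma_2$ and $\pi_1=\pi_2=1$, and then apply $U$. The state is $(\kappa f(x)+O(\kappa^2))g$. Apply the first line $N$ times and let $N\to\infty$.
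\end{proof}

\medskip
\noindent\emph{Step 3: A periodic orbit through prescribed logit laws.}

\begin{Lemma}\label{lem:orbit}
Let $\theta^1,\dots,\theta^N\in\Theta$ and $T>0$. There are times $0<t_1<\dots<t_N<T_1<T$ and
\begin{itemize}
\item smooth, bounded, Lipschitz costs $c^0$ that satisfy (H2) and vanish outside $B$,
\item a $T$-periodic rate $a^0$, zero on $[0,T_1[$ and constant on $[T_1,T[$,
\item a positive $T$-periodic solution $y^0$ of \eqref{eq:y},
\end{itemize}
such that $\dot y^0_e>0$ on $[T_1,T]$ for all $e$, and $c^0(y^0(t_i))$ induces the same logit law as $\theta^i$.
\end{Lemma}

\begin{proof}
Adding one constant to all costs in $B$ does not change the law. So we may assume $\theta^1\ge\dots\ge\theta^N\ge0$. Let $\omega\in\,]0,1[$ be a lower bound for all the $m_e$ on the polygonal line through these points. Choose $\mu_1<\dots<\mu_N$ so that the intervals $I_i=[\omega\mu_i,\mu_i/\omega]$ are disjoint and contained in $]0,1[$. Parametrize the line by a smooth nonincreasing curve $\theta(\mu)$, $\mu\in[0,1]$, which is constant near both ends and equals $\theta^i$ on a neighborhood of $I_i$.

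Let $T_1=T-\varsigma$, and let $a^0=1/\varsigma$ on $[T_1,T[$. Let $y^0$ be the periodic solution of the linear equation which reads $\dot y=-y$ on $[0,T_1]$ and
\[
\dot y=\varsigma^{-1}m\big(\theta((T-t)/\varsigma)\big)-y\quad\text{on }[T_1,T].
\]
Put $G(\mu)=\int_0^\mu m(\theta(r))\,dr$ and $y^*=G(1)/(1-\ee^{-T})$. As $\varsigma\to0$, we have $y^0(T-\varsigma\mu)\to y^*-G(\mu)$ uniformly in $\mu$, and $y^0(t)\to\ee^{-t}y^*$ for $0\le t<T$.

For small $\varsigma$, $\dot y^0_e\ge\omega/\varsigma-O(1)>0$ on $[T_1,T]$. We may therefore define
\[
c^0_e\big(y^0_e(T-\varsigma\mu)\big)=\theta_e(\mu)
\]
and extend $c_e^0$ by constants. These costs have the stated properties, and $y^0$ solves \eqref{eq:y}.

Define $t_i$ by $1-\ee^{-t_i}=(1-\ee^{-T})\mu_i$, so that $\ee^{-t_i}y^*=y^*-\mu_iG(1)$. Since $\omega\mu\le G_e(\mu)\le\mu$, the root $\mu$ of $G_e(\mu)=\mu_iG_e(1)$ lies in $I_i$ for every $e$. Hence $c^0(y^0(t_i))=\theta^i$ for small $\varsigma$.
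\end{proof}

\medskip
\noindent\emph{Step 4: Executing the moves along the orbit.}

Call a cost \emph{regular} if it is smooth, positive, bounded and Lipschitz, with positive derivative. An example is $\psi=2+\tanh$.

\begin{Lemma}\label{lem:real}
On a core, given $T,\delta>0$ and $f\in C([-1,1])$, there are regular costs and a $T$-periodic piecewise continuous rate $a\ge0$, not a.e.\ zero, for which $P$ realizes $f$ within $\delta$.
\end{Lemma}

\begin{proof}
Take linear coordinates $(x,w)$ on $\mc L$, with $x$ as in Lemma \ref{lem:moves} and $w(g)=0$. Let $Q$ be their unit box, and fix $\delta'>0$. Choose a composition $M$ of moves $(\theta^i,e_i,\sigma_i)$, applied in the order $i=1,\dots,N$, such that
\begin{equation}\label{eq:M}
\|M(\xi)-\ee^Tf(x(\xi))g\|<\delta'\quad\text{on }Q .
\end{equation}
Let $R$ exceed all the values $|\xi_{e_i}|$ met while these moves act in turn on $Q$. Apply Lemma \ref{lem:orbit} to the $\theta^i$.

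\emph{Inserting pauses.} For small $\tau>0$, put $c^\tau_e=c^0_e+\tau\psi$ on every link. On $[t_i,t_i+\tau]$ use the feedback rate
\[
a=y_{e_i}/m_{e_i}(c^\tau(y)),
\]
which holds $y_{e_i}$ constant. Elsewhere keep the rate $a^0$. This defines a period map $P^\tau$ near $y^0(0)$ in the linear span of the paths, and $P^\tau\to P^0$ uniformly there.

By \eqref{eq:base}, the derivative of $P^0$ at $y^0(0)$ has norm at most $\ee^{-T}$ on the invariant hyperplane $\mc L$. It multiplies the total flow by $\ee^{-T}$. Its spectral radius is thus less than $1$, and $P^0$ maps arbitrarily small convex neighborhoods of $y^0(0)$ into their interiors. By Brouwer's theorem, the feedback system has periodic solutions $y^\tau\to y^0$. From now on $a(t)$ is the rate along $y^\tau$, regarded as a given function of time.

Put $r_i=y^\tau_{e_i}(t_i)$. For small $\tau$, the flow $y^\tau_{e_i}$ stays away from $r_i$ during the other pauses. It is strictly monotone between pauses and on $[T_1,T]$. So, outside the $i$th pause, it equals $r_i$ only finitely often in a period.

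\emph{Inserting the moves.} Choose a smooth, compactly supported function $\hat\sigma_i$ with $\hat\sigma_i'\ge-\tau\psi'(r_i)/2$ and
\[
\hat\sigma_i(r)=\frac{\ee^{-t_i}\sigma_i(\ee^{t_i}r)}{\tau\,a(t_i)\,\Sigma_{e_ie_i}(\theta^i)}\qquad\text{for }|r|\le R .
\]
This is possible because $\hat\sigma_i$ may return to zero as slowly as we wish. For small $\eps>0$ the costs
\[
c_e(r)=c^\tau_e(r)+\eps\sum_{i:\,e_i=e}\hat\sigma_i\big((r-r_i)/\eps\big)
\]
are regular. Write the solutions of \eqref{eq:y} with these costs as $y=y^\tau+\eps\ee^{-t}\zeta$, with $\zeta\in\mc L$. Then
\[
\dot\zeta=a\,\ee^t\eps^{-1}\big[m(c(y^\tau+\eps\ee^{-t}\zeta))-m(c^\tau(y^\tau))\big].
\]
For fixed $\tau$, the right side is Lipschitz in $\zeta$ and bounded at $\zeta=0$, uniformly in $\eps$ and $t\in[0,T]$. For a.e.\ $t$ it converges, as $\eps\to0$, to the right side of
\begin{equation}\label{eq:zeta}
\dot\zeta=-a\Sigma D\zeta-a\sum_i\mathbf 1_{[t_i,t_i+\tau]}\,\hat\sigma_i(\ee^{-t}\zeta_{e_i})\,\Sigma_{\cdot e_i}.
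\end{equation}
Here $\Sigma=\Sigma(c^\tau(y^\tau))$, and $D$ is the diagonal matrix of the slopes of $c^\tau$ at $y^\tau$. By Gronwall's lemma and dominated convergence, the solutions converge uniformly for $\zeta(0)\in Q$.

Now let $\tau\to0$ in \eqref{eq:zeta}. On $[0,T_1]$, $\zeta$ is constant outside the pauses. During the $i$th pause the linear term contributes $O(\tau)$, and in the time variable $(t-t_i)/\tau$ the equation tends to \eqref{eq:move}. Hence $\zeta(T_1)\to M(\zeta(0))$ uniformly on $Q$.

On $[T_1,T]$ the equation is linear, and its solution operator tends to the operator $Z$ corresponding to $c^0$ and $y^0$. By \eqref{eq:base}, $\|Z\|\le1$. Also $Zg=g$, since $g$ vanishes on $B$ and $c^0$ vanishes outside $B$.

Choose first $\tau$ and then $\eps$ small. In the coordinate $\xi=(y-y^\tau(0))/\eps$, the period map is then within $\delta'$ of $\ee^{-T}ZM$ on $Q$. By \eqref{eq:M} it is within $2\delta'$ of $f(x)g$. For small $\delta'$ this gives \eqref{eq:real}.
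\end{proof}

\begin{Theorem}\label{th:main}
Let $\mc G$ satisfy Assumption \ref{ass}, and fix $\eta,\beta,T>0$. The following are equivalent:
\begin{itemize}
\item[$(i)$] $\mc G$ is a chain;
\item[$(ii)$] \eqref{eq:z} forgets whenever (H1)--(H2) hold;
\item[$(iii)$] \eqref{eq:z} has only one $T$-periodic solution for all regular costs and all smooth $T$-periodic $\lambda$ satisfying (H1).
\end{itemize}
If $\mc G$ is not a chain, then for every $f\in C([-1,1])$ and $\delta>0$ there are data as in $(iii)$ whose period map realizes $f$ within $\delta$. In particular, there are such data for which the dynamics is chaotic.
\end{Theorem}

\begin{proof}
Theorem \ref{th:forget} gives $(i)\Rightarrow(ii)$, and $(ii)\Rightarrow(iii)$ is clear. Suppose that $\mc G$ is not a chain. Take a core from Lemma \ref{lem:core} and data on it from Lemma \ref{lem:real}. Give every other link the cost $K+\psi$.

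As $K\to\infty$, the right side of \eqref{eq:y} converges uniformly to the one in which only paths of the core are chosen. Let $\mc L'$ be a complement of $\mc L$ in the span of the path differences of $\mc G$. In the limit equation, the $\mc L'$ component of the difference of two solutions is multiplied by $\ee^{-T}$ in one period. Add coordinates on $\mc L'$ whose unit box is sufficiently small. By continuity, the limit period map satisfies \eqref{eq:real}, and so does the true one for large $K$.

Finally, replace $a$ by a smooth positive periodic function that is close to it in $L^1(0,T)$ and gives the same $\lambda(0)$. Then $\lambda$ is smooth, (H1) holds, and \eqref{eq:real} persists by Gronwall's lemma.

For $f=f_4$ and $\delta=2/5$, Lemma \ref{lem:shadow} gives chaos. The two constant sequences $s$ give two $T$-periodic solutions, so $(iii)$ fails.
\end{proof}

\begin{Remark}
A periodic throughput satisfying (H1) has $\max\lambda/\min\lambda\le\ee^{\eta T}$. Chaos therefore occurs with arbitrarily small relative fluctuations of the demand. Forgetting can also fail on open sets of initial data. Indeed, take $f=\pm1/2$ on $\pm[1/4,3/4]$ and $\delta=1/4$. Two disjoint boxes are then mapped into their own interiors, and each contains a fixed point of $P$, which is a feasible flow by \eqref{eq:lift}.
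\end{Remark}

\section{CHAOTIC MEAN FIELD EQUILIBRIA}\label{sec:4}

We now restore the velocity controls. The running cost is that of \cite{BMP}, but the game differs in two respects. Time runs over $\RR$ and there is no deadline. Also, each agent keeps the path chosen at the origin, and $\rho_e$ counts the agents actually on $e$, rather than being computed from an estimated outflow.

Constant speed within a link is optimal. So an agent who enters the path $p=(e_1,\dots,e_l)$ at time $t_0=t$ selects times $t_0<t_1<\dots<t_l$ to minimize
\begin{equation}\label{eq:trip}
\sum_{i=1}^l\left(\frac{\ell_{e_i}^2}{2(t_i-t_{i-1})}+\int_{t_{i-1}}^{t_i}\varphi_{e_i}(\rho_{e_i}(s))\,ds\right).
\end{equation}
Let $J_p(t)$ be the infimum.

\begin{Definition}
An \emph{MF equilibrium} consists of masses $\rho$, preferences $z(t)\in\mc S_{\lambda(t)}$, and a measurable family of probability laws $\nu_{t,p}$ on schedules, such that:
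\begin{itemize}
\item for all $p$ and a.e.\ $t$, $\nu_{t,p}$ is carried by the minimizers of \eqref{eq:trip};
\item $\rho_e(s)=\sum_p\int z_p(t)\,\nu_{t,p}(\text{on $e$ at time $s$})\,dt$;
\item $\dot z=aF(J)-\eta z$.
\end{itemize}
\end{Definition}

Increasing functions $\varphi_e$ make the coupling monotone in the sense of Lasry and Lions \cite{LL}. This does not prevent chaos.

\begin{Theorem}\label{th:mfg}
Let $\mc G$ be acyclic and not a chain. For any positive lengths and any $\eta,\beta,T>0$, there are regular functions $\varphi_e$ and a smooth $T$-periodic $\lambda$ satisfying (H1) for which Definition \ref{def:chaos} holds with MF equilibria in place of solutions.
\end{Theorem}

\begin{proof}
Take $c$ and $\lambda$ from Theorem \ref{th:main} with $f=f_4$ and $\delta=2/5$. There is $\delta_0>0$ such that \eqref{eq:real} persists when any measurable error of sup norm at most $\delta_0$ is added to the path costs in \eqref{eq:y}.

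\emph{The congestion functions.} Number the nodes by integers in topological order. Let $K_e$ be $K$ times the increase of this number along $e$, where $K$ is large. The sum $K_*=\sum_{e\in p}K_e$ is the same for all paths. Put
\[
\tau_e=\frac{\ell_e^2}{K_e},\qquad
\varphi_e(\rho)=\frac1{\tau_e}\Big(\frac{K_e}{2}+c_e\Big(\frac{\rho}{\tau_e}\Big)\Big).
\]
Crossing $e$ in time $r_e\tau_e$ costs
\begin{equation}\label{eq:cross}
K_e+K_e\frac{(r_e-1)^2}{2r_e}+r_e\bar c_e,
\end{equation}
where $\bar c_e$ is the average of $c_e(\rho_e/\tau_e)$ during the crossing.

Below, $C$ and the implied constants do not depend on $K$. Comparison with $r\equiv1$ shows that, for any measurable $\rho$, minimizers exist and lie in the cube $\mc R=\{r:|r_e-1|\le CK^{-1/2}\}$. Moreover, $0\le J_p-K_*\le C$, and $J_p$ is Lipschitz with constant $\sum_e\|\varphi_e\|_\infty$.

Suppose that $z$ is bounded and Lipschitz uniformly in $K$, and that all schedules lie in $\mc R$. Trips last $O(1/K)$, and the times of entry into and exit from a link are within $O(K^{-3/2})$ of those for $r\equiv1$. Hence $\rho_e/\tau_e=(Az)_e+O(K^{-1/2})$. By \eqref{eq:cross}, uniformly in time,
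\begin{equation}\label{eq:qs}
J-K_*=A'c(Az)+O(K^{-1/2}).
\end{equation}

\emph{The fixed point.} Fix $s\in\{\pm1\}^\ZZ$. Consider triples $(\xi,J,\nu)$ of the following kind. The sequence $\xi$ lies in $\prod_jY_{s_j}$. The function $J$ satisfies the bound and the Lipschitz condition above. For each $p$, $\nu_p=dt\,\nu_{t,p}$ is a positive measure on $\RR\times\mc R$ with Lebesgue first marginal. With the product, locally uniform and vague topologies, these triples form a compact convex set.

Given a triple, solve on each $[jT,(j+1)T]$, starting from $\xi_j$, the equation
\[
\dot y=aAF(\hat J)-\eta y,\quad
\hat J=A'c(y)+\big[J-K_*-A'c(y)\big]_{\delta_0}.
\]
The bracket truncates each component to $[-\delta_0,\delta_0]$. Update $\xi$ by \eqref{eq:shadow}, using the endpoints of these solutions. Define $z$ by \eqref{eq:lift} with $\hat J$ in place of $A'c(y)$; it is bounded and Lipschitz uniformly in $K$. Compute $\rho$ from $z$ and $\nu$. Update $J$ to the value of \eqref{eq:trip}, and $\nu$ to any family carried by its minimizers. By measurable selection, this correspondence has nonempty convex values.

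The new $\xi$ and the function $z$ depend continuously on the triple, and $\rho$ does so in the sense of distributions. Locally, $\rho_e$ is the difference of cumulative entries and exits, so its variation is uniformly bounded. Hence $\rho$ depends continuously on the triple in $L^1_{loc}$. The cost \eqref{eq:trip} then depends continuously on it, locally uniformly in $(t,r)$. It follows that the graph is closed, and Glicksberg's theorem gives a fixed point.

At the fixed point the pieces of $y$ match, so $y=Az$. By \eqref{eq:qs}, the truncation is inactive for large $K$. Thus $F(\hat J)=F(J)$, and we have an MF equilibrium with $Az(jT)\in Y_{s_j}$. For periodic $s$, restrict the argument to periodic triples.
\end{proof}

Since $\rho$ determines $J$ and $J$ determines $z$, different sequences $s$ give different mass evolutions.

\section{COST CLASSES AND BI-LEVEL OPTIMIZATION}\label{sec:5}

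An authority may be unable to change the network but able to restrict the costs. We return to \eqref{eq:z} and allow finitely many origin--destination pairs. Each pair $j$ has its own paths, its own throughput $\lambda_j$ satisfying (H1), and its own equation \eqref{eq:z} with rate $a_j$. The parameters $\eta,\beta$ are common, and costs depend on the total link flows.

\begin{Theorem}\label{th:costs}
$(i)$ Let each $c_e$ be continuous on $[0,\infty[$ and $C^2$ on $]0,\infty[$, with
\begin{equation}\label{eq:conc}
0\le-rc_e''(r)\le c_e'(r).
\end{equation}
Then, on every network, any two solutions satisfy $|z(t)-\tilde z(t)|=O(\ee^{-\eta t/2})$. This covers the power costs $\alpha_e'r^k+\alpha_e''$ with $\alpha_e',\alpha_e''\ge0$ and $0<k\le1$.

$(ii)$ Let $k>1$ and $\ee^{(k-1)\eta T}>9$. There are an acyclic network with several pairs, power costs of exponent $k$, and smooth $T$-periodic throughputs satisfying (H1) for which the dynamics is chaotic.
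\end{Theorem}

\begin{proof}
$(i)$ We use a state-dependent quadratic metric, as in \cite{LS}. Costs are bounded along solutions, so all logit probabilities are at least some $\omega>0$. For a path $p$ of pair $j$ this gives
\[
z_p(t)\ge\omega\big(\lambda_j(t)-\ee^{-\eta t}\lambda_j(0)\big).
\]
The right side is bounded away from zero for $t\ge t_0$, if $t_0$ is large. The same bound holds for the solutions that start at time $t_0$ on the segment from $z(t_0)$ to $\tilde z(t_0)$.

Let $\xi$ be the derivative of their link flows along this segment, and put $D=\mathrm{diag}(c_e'(y_e))$. Then $D$ is bounded and
\[
\dot\xi=-\eta\xi-\beta\sum_ja_j\Sigma_jD\xi ,
\]
where each covariance matrix $\Sigma_j$ is positive semidefinite. Since $\dot y_e\ge-\eta y_e$, condition \eqref{eq:conc} gives $\dot D\le\eta D$. Hence $E=\xi'D\xi$ satisfies $\dot E\le-\eta E$, and $|D\xi|=O(\ee^{-\eta t/2})$. Integrating along the segment gives the same bound for $c(y)-c(\tilde y)$. Equation \eqref{eq:z} then gives it for $z-\tilde z$.

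$(ii)$ Assume $\eta=\beta=1$. Take a road with consecutive links $0,\dots,n$, each of cost $\Lambda r_+^k$. Every pair has its own two terminals and exactly two paths. One path uses a segment $I$ of the road, reached by ramps of zero cost. The other is a direct link of constant cost $\Lambda\kappa$. The road flows obey a closed equation, so it suffices to verify \eqref{eq:real} for them; the proof of Lemma \ref{lem:shadow} is unchanged.

Let the rates $a_j$ be smooth pulses on short consecutive intervals at the start of the period. Shrink these intervals, and then let $\Lambda\to\infty$. A pulse of mass $\mu$ then sends traffic onto $I$ until it is exhausted or the two paths cost the same. More precisely, its effect converges, locally uniformly on positive flows, to the \emph{fill}
\[
y\mapsto y+\min\{\mu,s_+\}\mathbf 1_I,\quad\text{where }\sum_{e\in I}(y_e+s)_+^k=\kappa .
\]
The period map can thus be made arbitrarily close to $\ee^{-T}$ times any finite composition of fills.

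We follow a reference flow $\bar y$, initially equal to $1$ on every road link, and write $y=\bar y+\eps\xi$. A one-link fill with very large $\kappa$ adds a prescribed amount to that link. In particular we can \emph{boost} a link, raising $\bar y_e$ from $1$ to $9^{1/(k-1)}$ without changing $\xi$. A fill with $\mu=1$ and $\kappa=\sum_I(\bar y_e+\eps b)^k$ tends, as $\eps\to0$, to
\[
\xi\mapsto\xi+\big(b-\langle\xi\rangle_I\big)_+\mathbf 1_I .
\]
Here $\langle\xi\rangle_I$ is the average over $I$ with weights $\bar y_e^{k-1}$, that is, $9$ on boosted links and $1$ on the others.

Up to translations, this gives two operations on bounded sets. For large $b$ we get $\Pi_I\xi=\xi-\langle\xi\rangle_I\mathbf 1_I$; in particular, $\Pi_{\{e\}}$ \emph{clears} link $e$. For $I=\{e\}$ and $b=0$ we get $\xi_e\mapsto(\xi_e)_+$. Accumulated translations only shift the later values of $b$, and will be corrected at the end.

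\emph{Folding.} Put $x=\xi_0$ and clear all other links. Apply $\Pi_{\{0,1\}}$, take positive parts on links $0,1$, and apply $\Pi_{\{0,1,2\}}$. After clearing links $0,1$, the only nonzero entry is $\xi_2=-|x|/6$.

\emph{Amplifying.} Suppose that $\xi_i=X$ is the only nonzero entry and that no link from $i$ onward is boosted.
\begin{itemize}
\item Boost $i$, apply $\Pi_{\{i,\dots,i+3\}}$, and clear $i$ and $i+2$. Now $\xi_{i+1}=\xi_{i+3}=X_1:=-\frac34X$.
\item Boost $i+1$, apply $\Pi_{\{i+1,i+2\}}$, and clear $i+1$. Now $\xi_{i+2}=-\frac9{10}X_1$.
\item Boost $i+2$, apply $\Pi_{\{i+2,i+3\}}$, and clear $i+2$. Now the only nonzero entry is $\xi_{i+3}=\frac{171}{100}X_1=-\frac{513}{400}X$.
\end{itemize}
Do this $N$ times starting from $i=2$, with $n=3N+2$.

\emph{Returning.} Boost the remaining links, apply $\Pi_{\{0,\dots,n\}}$, and clear all links but $0$. Finally raise every reference flow to $\ee^T$. The amounts added are positive by the assumption on $T$. Changing them by $O(\eps)$ therefore produces any desired translation of $\xi$. After the decay by $\ee^{-T}$ we obtain $\xi\mapsto(f_L(\xi_0),0,\dots,0)$, with
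\[
L=\frac{\ee^{-T}(-513/400)^N}{18(N+1)} .
\]
Choose $N$ with $|L|\ge4$, then $\eps$ small, then $\Lambda$ large, and then the pulses short. Lemma \ref{lem:shadow} applies.
\end{proof}

The authority of \cite{BMP} chooses affine congestion functions $\varphi_e(\rho)=\alpha_e'\rho+\alpha_e''$. In the slow periodic regime, the uniqueness that its problem requires is automatic.

\begin{Corollary}
Let $(\alpha',\alpha'')$ range over a nonempty compact set with $\alpha'_e\ge0$ and $\alpha''_e>0$. Let costs and masses be given by \eqref{eq:steady}, and let the throughputs be $T$-periodic and satisfy (H1). On every network, each parameter yields a unique periodic mass evolution $\rho$, which attracts all others. For any continuous target $\widetilde\rho$ on $[0,T]$, the minimum of $\|\rho-\widetilde\rho\|_\infty$ over the parameters is attained.
\end{Corollary}

\begin{proof}
With $c_0=\ell_e\sqrt{2\alpha_e''}$, relations \eqref{eq:steady} give $c^3-c_0^2c=2\alpha_e'\ell_e^4y$ and $c\ge c_0$. If $\alpha_e'=0$, the cost is constant. Otherwise
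\[
-\frac{yc''}{c'}=\frac{6c^2(c^2-c_0^2)}{(3c^2-c_0^2)^2}\in\Big[0,\frac23\Big].
\]
So Theorem \ref{th:costs}$(i)$ applies. The periodic solutions are uniformly Lipschitz. Along a convergent sequence of parameters, any of their limit points is a periodic solution for the limit parameter. By uniqueness, $\rho$ depends continuously on the parameter, and the minimum is attained.
\end{proof}

\section{CONCLUSIONS}\label{sec:6}

With a time-varying throughput, monotone costs make the slow preference dynamics forget its initial state for all data exactly when the network is a chain. On other networks, a restriction on the costs such as \eqref{eq:conc} restores forgetting, whereas no power law of exponent above one does so in general when there are several pairs.

Three questions remain. Our horseshoes lie in small boxes, and we do not know how large the chaotic fluctuations can be. Theorem \ref{th:costs}$(ii)$ uses several origin--destination pairs, and the case of a single pair is not settled here. Finally, Theorem \ref{th:mfg} concerns equilibria on the whole time axis. It does not decide uniqueness for the finite-horizon game of \cite{BMP}.

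\end{document}
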